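# Sharp Limits on Implicit Regularization Paths of Sparse Weight Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Du and Patil (2024) showed that ridge regression on weighted observations is asymptotically equivalent to ridge regression on the full data with a different penalty, provided the weight matrix is free from the features. We determine how accurately one distribution of weights can deliver this equivalence for all features of bounded operator norm. Suppose the weights compress $n$ observations into $k$, using $\zeta$ nonzero entries per observation, and the target has at most $d$ degrees of freedom. Among well-conditioned weights, the smallest worst-case error of the path has order
$$\frac1k+\frac{d}{k\zeta^2}.$$
The lower bound allows arbitrary dependence among the entries and penalties that depend on the realized weights. The term $1/k$ is unavoidable even without sparsity or conditioning assumptions. Sparse sign matrices attain the bound for every $\zeta\ge1$, with no logarithmic factors. Thus, in the proportional regime, a path valid for all features exists exactly when $\zeta\to\infty$. Matching the best dense weights takes $\zeta$ of order $\sqrt d$. We also find the optimal error of ensembles of every size.

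## 1 Introduction

A standard way to use a pretrained network is to fit ridge regression on its features. For large datasets, the observations are often compressed first, by subsampling them or by forming random combinations of them. Several compressed fits can then be averaged. Averaging removes the variance caused by compression, so the final accuracy is governed by the mean of a single fit.

Du and Patil [1] identify this mean. They describe compression by a weight matrix $W$ and show that the weighted fit with penalty $\lambda$ is equivalent to the full fit with penalty $\mu$, along a path that matches degrees of freedom. Their key hypothesis is that $W^\top W$ is asymptotically free from the feature Gram matrix. They note that it is hard to test, and they check its consequences on data.

Since the user chooses $W$, a natural improvement would be to choose it so that the path holds for every feature matrix. Haar-distributed weights have this property, but they are dense and expensive to apply. We ask how sparse such weights can be, and how accurate their path can be at a finite sample size. We answer both questions up to constant factors. Table 1 places the results among earlier ones.

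**Table 1.** Accuracy of the mean of a compressed fit. The sketching results [5, 6] concern unpenalized problems in dimension $d$.

| Main analysis | Weight structure | Error | Reference |
|---|---|---|---|
| Equivalence | free from the features | $o(1)$ | [1] |
| Upper bound | leverage-based, $s$ nonzeros per row | $\tilde O\big((1+\sqrt{d/s})\sqrt d/k\big)$ | [6] |
| | sparse signs, $\zeta$ nonzeros per column | $O\big(1/k+d/(k\zeta^2)\big)$ | **Theorem 2** |
| Lower bound | a particular row sampler | $\Omega(d/k)$ | [5] |
| | any law independent of the data | $\Omega(1/k)$ | **Theorem 1(a)** |
| | any such law, well conditioned, $\zeta n$ nonzeros | $\Omega\big(1/k+d/(k\zeta^2)\big)$ | **Theorem 1(b)** |

### 1.1 Summary of results and paper outline

- *Accuracy of paths.* In Section 3, we prove the lower bound (Theorem 1) and a matching upper bound (Theorem 2). They give the sparsity threshold for paths that hold for all features (Corollary 3).
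- *Comparison of weight matrices.* In Section 3.1, we show that the placement of the nonzeros matters. Sparse signs with independent entries have error at least of order $1/\zeta$ (Proposition 4). Fixing the number of nonzeros in each column gives the optimal rate.
- *Ensembles and tuning.* In Section 4, we find the optimal mean squared error of an average of $M$ fits (Theorem 5). In the proportional regime, squared error $\varepsilon$ needs $\zeta\asymp\varepsilon^{-1/4}$.

### 1.2 Related literature

*Free sketching.* The paths in [1] extend the subsampling equivalences of [2], using the theory of free sketches in [3, 4]. These results are asymptotic. The experiments in [4] indicate that CountSketch, which has one nonzero per column, behaves like a free sketch on the datasets tested. Corollary 3 shows that this cannot hold for all data.

*Inversion bias.* The closest quantitative work studies the bias of inverses of sketched matrices. Dereziński, Liao, Dobriban and Mahoney [5] bound it for sub-Gaussian and leverage-based sparse sketches, and prove a lower bound for approximate leverage sampling. Garg, Tan and Dereziński [6] give a tradeoff between sparsity and bias. When $n\asymp k\asymp d$, their bound decays as $\zeta^{-1/2}$, whereas ours decays as $\zeta^{-2}$. The settings are not nested: they use leverage scores and need no bound on the condition number. Data-dependent sampling can also be debiased approximately [7], or exactly by determinantal methods [8, 9]. The scaled penalty in Theorem 2 appears in [8]. We know of no earlier lower bound on the bias that covers general distributions of sparse weights.

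*Sparse embeddings.* The sparse sign matrix is due to Kane and Nelson [10]. Sparsity lower bounds are known for subspace embeddings [11] and subspace injections [12, 13]. They concern the extreme singular values of a single draw, and do not bound the error that remains after averaging. Our tools are the Welch bound [14], the Efron–Stein inequality [15], and the leave-one-out method of random matrix theory [16].

## 2 Preliminaries

Let $\Phi\in\mathbb R^{n\times p}$ be the feature matrix, $G=\Phi\Phi^\top/n$ its Gram matrix, and $y\in\mathbb R^n$ the response. A weight matrix $W\in\mathbb R^{k\times n}$ has columns $w_1,\dots,w_n$. Appending zero rows gives the square format of [1]. The weighted ridge estimator is
$$
\hat\beta_{W,\lambda}=\operatorname*{argmin}_\beta\Big\{\tfrac1n\|W(y-\Phi\beta)\|^2+\lambda\|\beta\|^2\Big\}=\tfrac1n\Phi^\top R_{W,\lambda}\,y,
$$
where
$$R_{W,\lambda}=W^\top(WGW^\top+\lambda I)^{-1}W .$$
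The case $\lambda=0$ is defined by a limit.

By rescaling $\Phi$, we fix the target penalty at $\mu=1$. The target $\hat\beta_{I,1}$ then has $\operatorname{df}(G)=\operatorname{tr}[G(G+I)^{-1}]$ degrees of freedom. Fix $L\ge4$, and assume throughout that
$$
5\le d\le(1-1/L)k,\qquad k\le(1-1/L)n,\qquad \zeta\in\{1,\dots,k\}.
$$
Some compression must be required, because $W=I$ has no error. The positive constants $c,C$ depend only on $L$. Define
$$
\mathcal G_d=\{G\succeq0:\ \|G\|\le L,\ \operatorname{df}(G)\le d\},\qquad \delta=\frac1k+\frac d{k\zeta^2}.
$$

A *weighting scheme* consists of a law for $W$ that does not depend on the data, and a measurable penalty rule $\lambda=\lambda(G,W)\ge0$. The rule must ignore the order and signs of the observations:
$$\lambda(\Pi G\Pi^\top,W)=\lambda(G,W)\quad\text{for every signed permutation matrix }\Pi .$$
Every function of $W$ and the spectrum of $G$ qualifies. In particular, this covers the nonnegative penalties on the paths of [1].

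The *path error* of a scheme is
$$
\operatorname{err}(G)=\sup_{\|y\|^2\le n}\big\|\mathbb E_W\hat\beta_{W,\lambda}-\hat\beta_{I,1}\big\|
=\Big\|\mathbb E_W\big[G^{1/2}\big(R_{W,\lambda}-(G+I)^{-1}\big)\big]\Big\| .
$$
We set it to $\infty$ if the expectation does not exist.

**Assumption 1** (Weight structure). With probability at least $1/2$, both of the following hold:

1. $W$ has at most $\zeta n$ nonzero entries.
2. $\|W^\top W\|_F^2\le Ln^2/k$, and at least $n/L$ columns satisfy $\|w_i\|^2\ge1/L$.

The second condition is what we mean by well conditioned. It says that the weights use a constant fraction of their $k$ dimensions. The overall scale is immaterial, since $\lambda$ can absorb it. For a suitable $L$, the condition holds whenever $\|W\|$ is bounded and $\|W\|_F^2/n$ is bounded below, which is the regime of [1].

A *sparse sign matrix* has independent columns. Each column has a uniformly random support of size $\zeta$, filled with independent uniform signs $\pm\zeta^{-1/2}$. Its columns have unit norm and $\mathbb E\|W^\top W\|_F^2\le2n^2/k$. By Markov's inequality, it satisfies Assumption 1.

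## 3 Accuracy of implicit regularization paths

We begin with the lower bound.

**Theorem 1** (Lower bound on the path error).

(a) Every weighting scheme satisfies
$$\sup_{G\in\mathcal G_d}\operatorname{err}(G)\ge10^{-6}\Big(\frac1k-\frac1n\Big).$$

(b) Every weighting scheme obeying Assumption 1 satisfies
$$\sup_{G\in\mathcal G_d}\operatorname{err}(G)\ge c\Big(\frac1k+\frac d{k\zeta^2}\Big).$$

Because the penalty rule is part of the scheme, no correction to the formula for the path removes this error. Suppose, moreover, that the law of $W$ is invariant under signed permutations of its columns. Then a single matrix $G$ witnesses the bound for all constant penalties $\lambda\ge0$ at once.

The next result shows that Theorem 1 is sharp.

**Theorem 2** (Paths of sparse sign weights). Let $W$ be a sparse sign matrix, let $G\in\mathcal G_d$, and set
$$\lambda=1-\operatorname{df}(G)/k. \tag{1}$$
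Then
$$\big\|\mathbb E R_{W,\lambda}-(G+I)^{-1}\big\|\le C\Big(\frac1k+\frac d{k\zeta^2}\Big),$$
and hence $\operatorname{err}(G)\le C\delta$. Moreover, $\operatorname{Var}(y'^\top R_{W,\lambda}y)\le C/\zeta$ for all unit vectors $y,y'$.

Equation (1) is the path of [1] for the $S$-transform $\mathcal S(x)=(1+nx/k)^{-1}$ of Gaussian weights. Theorem 2 replaces the freeness hypothesis by an explicit error that is uniform over $\mathcal G_d$.

The exponent $2$ comes from two layers of averaging. An observation enters $\zeta$ rows of $W$. When $d\asymp k$, each of these rows mixes about $\zeta$ other influential observations. The effective penalty felt by the observation therefore has variance of order $\zeta^{-2}$. Ridge regression is nonlinear in the penalty, so this variance becomes a bias.

**Corollary 3** (Paths that hold for all features). Let $n\to\infty$ with $d/k$ bounded away from zero. Call a sequence of schemes *universal* if
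$$a^\top(\hat\beta_{W,\lambda}-\hat\beta_{I,1})\to0\quad\text{in probability}$$
for all deterministic sequences with $G\in\mathcal G_d$, $\|y\|^2\le n$ and $\|a\|\le1$. A universal sequence obeying Assumption 1 exists if and only if $\zeta\to\infty$.

The growth of $\zeta$ may be arbitrarily slow.

### 3.1 Examples of weight matrices

The following bound is easy to evaluate for a given scheme. For nonzero columns, put
$$
\theta_{ij}=\frac{\langle w_i,w_j\rangle^2}{\|w_i\|^2\|w_j\|^2}+\Big(\frac{\|w_i\|^2-\|w_j\|^2}{\|w_i\|^2+\|w_j\|^2}\Big)^2 .
$$
Put $\theta_{ij}=1$ if either column is zero.

**Proposition 4** (Pairwise obstruction). Every weighting scheme satisfies
$$\sup_{G\in\mathcal G_d}\operatorname{err}(G)\ge\frac{10^{-6}}{n(n-1)}\sum_{i\ne j}\mathbb E\,\theta_{ij}.$$
Suppose the entries of $W$ are independent, each equal to $\pm\zeta^{-1/2}$ with total probability $\zeta/k\le1/2$ and zero otherwise. Then the right side is at least $c/\zeta$.

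We obtain the following worst-case errors.

- **Subsampling** has error bounded away from zero, since a constant fraction of the columns vanish.
- **CountSketch**, the sparse sign matrix with $\zeta=1$, has error of order $d/k$.
- **Independent sparse entries** give error at least $c/\zeta$, however small $d/k$ is.
- **Sparse signs** with $\zeta\ge\sqrt d$ have error of order $1/k$. No dense scheme improves on this order.

### 3.2 Examples of feature matrices

The hard instances are explicit. For $5\le m\le n$, let
$$
G_m=\sum_{i\le m}e_ie_i^\top+\tfrac14\chi_0\chi_0^\top,\qquad \chi_0=\tfrac12(e_1+e_2+e_3+e_4).
$$
Then $\|G_m\|=5/4$ and $\operatorname{df}(G_m)\le m$. In this design, each of $m$ observations has a feature of its own, and four of them share one further feature. Theorem 1 uses only signed permutations of $G_m$. The choice $m=5$ gives the term $1/k$, and $m\asymp d$ gives the term $d/(k\zeta^2)$.

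## 4 Prediction risk and ensembles

Path errors carry over to prediction risks. Write the risk as
$$(\beta-\beta_0)^\top\Sigma_0(\beta-\beta_0)+\sigma_0^2,$$
with $\|\Sigma_0\|$ and $\|\beta_0\|$ bounded. By Theorem 2, the risks of the full ensemble $\mathbb E_W\hat\beta_{W,\lambda}$ and of $\hat\beta_{I,1}$ differ by $O(\delta)$.

Conversely, let $b$ be the difference of these two estimators on an instance from Theorem 1(b). Take $\Sigma_0=I$ and $\beta_0=\hat\beta_{I,1}-b/\|b\|$. The risks then differ by $2\|b\|+\|b\|^2\ge c\delta$.

For finite ensembles, let $\hat\beta_{1:M}$ be the average of $M$ independent fits from one scheme. Define
$$
\operatorname{MSE}_M=\sup_{G\in\mathcal G_d,\ \|y\|^2\le n}\mathbb E\|\hat\beta_{1:M}-\hat\beta_{I,1}\|^2 .
$$

**Theorem 5** (Optimal error of ensembles). For every $M\ge1$, the infimum over schemes obeying Assumption 1 satisfies
$$
c\Big(\frac d{kM}+\delta^2\Big)\le\inf\operatorname{MSE}_M\le C\Big(\frac d{kM}+\delta^2\Big).
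$$
Sparse sign weights on the path (1) attain the upper bound.

### 4.1 Optimal tuning

The $1/M$ decay found in [1] can therefore be guaranteed up to
$$M\asymp\min\{dk,\ k\zeta^4/d\},$$
and no further. For a target squared error $\varepsilon\ge C/k^2$, the necessary and sufficient orders are
$$M\asymp1+\frac d{k\varepsilon},\qquad \zeta\asymp1+\sqrt{d/k}\;\varepsilon^{-1/4}.$$

## 5 Limitations and outlook

The constants in Theorem 2 depend on $L$. It does not cover unbounded Gram matrices or the ridgeless endpoint $\operatorname{df}(G)=k$. The lower bounds concern nonnegative penalties, and they do not apply to weights drawn using the features, which can be exactly unbiased [8, 9].

The term $1/k$ in the lower bound needs no assumption on the law of $W$. Our proof of the term $d/(k\zeta^2)$ uses the conditioning in Assumption 1. We do not know whether very ill-conditioned sparse weights can do better.

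---

# Appendix

### Organization

Appendix A collects standard tools. Appendix B proves the results of Section 3, with the technical lemmas at its end. Appendix C proves Theorem 5.

### Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the Euclidean or operator norm, the Frobenius norm and the trace norm. The entrywise product is $\circ$. The matrix $W_S$ consists of the columns indexed by $S$. The symbols $\mathbb E_i$ and $\operatorname{Var}_i$ refer to $w_i$, with the other columns fixed. For a $k\times k$ matrix $A$, put
$$\omega(A)^2=\sum_r\big(A_{rr}-\operatorname{tr}A/k\big)^2 .$$

## A Technical background

### A.1 Standard inequalities

The *Efron–Stein inequality* [15] states that a square-integrable function $f$ of independent columns satisfies
$$\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}_if\le\sum_i\mathbb E(f-f_i)^2,$$
for any functions $f_i$ not depending on $w_i$.

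The *Welch bound* [14] states that $n$ unit vectors in $\mathbb R^k$ satisfy $\sum_{i,j}\langle a_i,a_j\rangle^2\ge n^2/k$.

### A.2 Moments of a sparse sign vector

A column $w$ of a sparse sign matrix has
$$\mathbb Eww^\top=I/k,\qquad \mathbb Ew_r^4=\frac1{k\zeta},\qquad \mathbb Ew_r^2w_s^2\le \frac1{k^2}\quad(r\ne s).$$
Let $a,a'$ be fixed vectors and $A$ a fixed symmetric matrix. Expanding over the signs gives
$$\mathbb E(w^\top a)^2(w^\top a')^2\le\frac{\|a\circ a'\|^2}{k\zeta}+\frac{3\|a\|^2\|a'\|^2}{k^2},\tag{2}$$
$$\operatorname{Var}(w^\top Aw)\le\frac{\omega(A)^2}{k\zeta}+\frac{2\|A\|^2}k .\tag{3}$$
For (3), the diagonal part of $w^\top Aw$ is the mean of $\zeta$ diagonal entries sampled without replacement. It is uncorrelated with the off-diagonal part, whose variance is at most $2\|A\|_F^2/k^2$.

Applying (2) to each row of $A$ gives
$$\mathbb E\|Aw\|_4^4\le4\|A\|^4/\zeta.\tag{4}$$

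## B Proofs in Section 3

### B.1 Proof of Theorem 1

For fixed $W$ and $\lambda$, define
$$
Q_S=(W_SW_S^\top+\lambda I)^{-1},\qquad H^S=W_S^\top Q_SW_S .
$$
Then $0\preceq H^S\preceq I$. At $\lambda=0$, we define $H^S$ by its limit. Let $S$ be a uniform $m$-subset of $\{1,\dots,n\}$, and let $i\ne j$ be uniform in $S$. Averaging over these choices only, set
$$
\Delta_m=\mathbb E\big(H^S_{ii}-\tfrac12\big)^2,\qquad \rho_m=\mathbb E\big(H^S_{ij}\big)^2 .
$$
Lemma 6 bounds the path error below by $\mathbb E_W[\Delta_m+\rho_m]/200$. Lemmas 7 and 8 bound $\Delta_m+\rho_m$ below for each fixed $W$.

Part (a) follows from Lemmas 6 and 7 with $m=5$.

For (b), take $c_0$ from Lemma 8. If $c_0d<5$ or $\zeta^2>c_0d$, then $\delta\le C/k$. Part (a) then suffices, because $1/k-1/n\ge1/(Lk)$.

Otherwise $\delta\le2d/(k\zeta^2)$. Take $m=\lfloor c_0d\rfloor$. On the event in Assumption 1, Lemma 8(b) gives $\Delta_m\ge cd/(k\zeta^2)$. Since $\Delta_m+\rho_m\ge0$ always, Lemma 6 completes the proof. ∎

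The choice of $m$ does not depend on the scheme. If the law of $W$ is invariant under signed column permutations and $\lambda$ is constant, all signed permutations of $G_m$ have the same error. This proves the remark after Theorem 1.

### B.2 Proof of Theorem 2

We have $1/L\le\lambda\le1$ and $\operatorname{tr}G\le(1+L)d\le Ck$. Put
$$Q=(WGW^\top+\lambda I)^{-1},\qquad B=QWG,\qquad N=G-GW^\top QWG .$$
Then $\lambda B=WN$. For invertible $G$, we have $N=(G^{-1}+W^\top W/\lambda)^{-1}$. It follows that
$$\lambda B^\top B\preceq N\preceq G,\tag{5}$$
and this extends to singular $G$ by continuity. In particular, $\|Q\|,\|B\|\le C$.

*Step 1: Removing one column.* Fix $i$. Let $W_i$ be $W$ with column $i$ set to zero, and define $Q_i,B_i,N_i$ from $W_i$. Suppressing the index $i$, write
$$
w=w_i,\quad g=G_{ii},\quad \nu=(N_i)_{ii},\quad v=B_ie_i,\quad u=Q_iw,
$$
$$
b=w^\top v,\qquad q=w^\top Q_iw,\qquad D=(1+b)^2+\nu q .
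$$
By (5), $\lambda\|v\|^2\le\nu\le g\le L$. With $a=W_iGe_i$, we have $v=Q_ia$ and $a^\top Q_ia=g-\nu$.

Cauchy–Schwarz gives both $b^2\le\nu/\lambda$ and $b^2\le qg$. Hence $\nu q\ge\lambda b^4/L$. Considering $|b|\le1/2$ and $|b|>1/2$ separately, we obtain
$$c\le D\le C\quad\text{for every unit vector }w.\tag{6}$$

Since $WGW^\top=W_iGW_i^\top+wa^\top+aw^\top+gww^\top$, the Woodbury identity gives
$$
Q-Q_i=-\frac1D\Big[\nu uu^\top+(1+b)(uv^\top+vu^\top)-qvv^\top\Big].\tag{7}
$$

*Step 2: Concentration.* Define
$$
\sigma_i^2=\frac1k+\frac{\omega(Q_i)^2+\omega(Q_i^2)^2}{k\zeta},\qquad 
\kappa_i=\frac{\operatorname{tr}Q_i}k=\mathbb E_iq,\qquad \kappa=\frac{\mathbb E\operatorname{tr}Q}k .
$$
The bound $\sigma_i^2\le C/\zeta$ always holds. We improve it to
$$\mathbb E\sigma_i^4\le C\delta^2,\qquad \mathbb E(\kappa_i-\kappa)^2\le C\delta^2.\tag{8}$$

Put $\hat v=v/\sqrt g$, with $\hat v=0$ if $g=0$. By (7), for $j=1,2$, the matrix $Q^j-Q_i^j$ is a sum of boundedly many terms
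$$\sqrt g\;\alpha\,ff'^\top,\qquad f,f'\in\{Q_iw,\ Q_i^2w,\ \hat v,\ Q_i\hat v\}.$$
Each $\alpha$ is a polynomial of bounded degree in $b$, $q$, $u^\top u$, $u^\top\hat v$ and $1/D$. Its coefficients are bounded and do not depend on $w$. These five variables are bounded. By (3) and (6), each has conditional variance at most $C\sigma_i^2$. Therefore
$$|\alpha|\le C,\qquad \operatorname{Var}_i\alpha\le C\sigma_i^2 .$$

The diagonal of $\alpha ff'^\top$ is $\alpha f\circ f'$. There are three cases.

- If both $f$ and $f'$ are linear in $w$, then (4) gives $\mathbb E_i\|f\circ f'\|^2\le C/\zeta$.
- If exactly one is, then $\mathbb E_i\|f\circ f'\|^2\le C/k$.
- If neither is, the coordinates of $\alpha f\circ f'$ have total conditional variance at most $C\sigma_i^2$.

Thus $\sum_r\operatorname{Var}_i(Q^j)_{rr}\le CG_{ii}/\zeta$. The rows of $W$ are exchangeable, so $\mathbb E(Q^j)_{rr}$ does not depend on $r$. Efron–Stein now gives
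$$\mathbb E\,\omega(Q^j)^2\le Cd/\zeta .$$

The same expansion gives $\|Q^j-Q_i^j\|_{\rm tr}\le C\sqrt g$. Since the matrices are bounded,
$$|\omega(Q^j)^2-\omega(Q_i^j)^2|\le C\sqrt g .$$
Efron–Stein then gives $\operatorname{Var}(\omega(Q^j)^2)\le Cd$. Consequently,
$$
(\mathbb E\sigma_i^4)^{1/2}\le\frac1k+\frac C{k\zeta}\Big(\frac d\zeta+\sqrt d\Big)\le C\delta .
$$

Finally, $\operatorname{tr}(Q-Q_i)$ is $\sqrt g$ times a polynomial of the same kind as $\alpha$. Hence
$$\operatorname{Var}(\operatorname{tr}Q/k)\le Cd\delta/k^2\le C\delta^2 .$$
Together with $|\operatorname{tr}(Q-Q_i)|\le C$, this proves (8).

*Step 3: Leave-one-out identities.* Fix a unit vector $y$, and put
$$z=QWy,\qquad t=W^\top z=R_{W,\lambda}y,\qquad x=y-Gt=y-B^\top Wy .$$
Since $\mathbb E\|Wy\|^2=1$, we have $\mathbb E\|z\|^2+\mathbb E\|x\|^2\le C$. Also put
$$z^{(i)}=Q_iW_iy,\qquad \xi=y_i-v^\top W_iy,\qquad \eta=w^\top z^{(i)} .$$
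Neither $z^{(i)}$ nor $\xi$ depends on $w$.

Separating column $i$ in the equation $\lambda z=Wx$ gives
$$z=z^{(i)}-t_iv+x_iu.\tag{9}$$
Substitute (9) into $t_i=w^\top z$ and $x_i=y_i-a^\top z-gt_i$. This gives
$$(1+b)t_i-qx_i=\eta,\qquad (1+b)x_i+\nu t_i=\xi,$$
whose solution is
$$Dx_i=(1+b)\xi-\nu\eta,\qquad Dt_i=q\xi+(1+b)\eta.\tag{10}$$

Applying (9) and (10) with $Ge_i$ in place of $y$ gives $D\,Be_i=(1+b)v+\nu u$. The variables $b,\eta,u$ are linear in $w$, so
$$\xi=\mathbb E_i[Dx_i],\qquad v=\mathbb E_i[D\,Be_i].\tag{11}$$

We claim the following bounds, in which each summand is formed with its own index $i$:
$$
\sum_i\mathbb E\xi^2\le C,\qquad \sum_i\mathbb E(v^\top z^{(i)})^2\le C,\qquad \sum_i\mathbb E\,b^2\eta^2\le\frac Ck.\tag{12}
$$
The first follows from (6), (11) and Jensen's inequality.

Next, (9) and (10) give $\|z-z^{(i)}\|^2\le C(\xi^2+g\eta^2)$. Since $\mathbb E\eta^2\le C/k$, we get $\sum_i\mathbb E\|z-z^{(i)}\|^2\le C$. By (11),
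$$
(v^\top z^{(i)})^2+\|v\circ z^{(i)}\|^2\le C\,\mathbb E_i\Big[(z^\top Be_i)^2+\|(Be_i)\circ z\|^2+\|z-z^{(i)}\|^2\Big].
$$
Each of the first two terms in the brackets sums over $i$ to at most $\|B\|^2\|z\|^2$. So the expectations of the left side sum to at most $C$. This proves the second bound in (12). Combined with (2), it also gives the third:
$$\sum_i\mathbb Eb^2\eta^2\le \frac C{k\zeta}+\frac{Cd}{k^2}\le \frac Ck .$$

*Step 4: An approximate linear equation.* Put $e=q-\kappa_i$ and $D_0=1+\nu\kappa_i$. By (10),
$$t_i-\kappa_ix_i=\xi\,\frac{e-\kappa_ib}D+\eta\,\frac{D_0+b}D .$$
We have $\mathbb E_ie=\mathbb E_ib=0$ and $\mathbb E_i(e^2+b^2)\le C\sigma_i^2$. Also $|1/D-1/D_0|\le C(|b|+|e|)$. So the conditional mean of the first term is at most $C|\xi|\sigma_i^2$ in absolute value.

For the second term, average over $w$ and $-w$. With $D_\pm=(1\pm b)^2+\nu q$, this gives
$$
\mathbb E_i\Big[\eta\,\frac{D_0+b}D\Big]=\mathbb E_i\Big[\eta b\;\frac{b^2+\nu e-D_0}{D_+D_-}\Big].
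$$
By (6), the fraction on the right is $-1/D_0+O(|b|+|e|)$. Also $\mathbb E_i[\eta b]=v^\top z^{(i)}/k$. Therefore
$$
|\mathbb E_i(t_i-\kappa x_i)|\le|\kappa_i-\kappa|\,\mathbb E_i|x_i|+C|\xi|\sigma_i^2+\frac{|v^\top z^{(i)}|}k+C\sigma_i(\mathbb E_ib^2\eta^2)^{1/2}.
$$
Take expectations, apply Cauchy–Schwarz to each term, square, and sum over $i$. By (8) and (12),
$$\|\mathbb Et-\kappa\,\mathbb Ex\|^2\le C(\delta^2+k^{-2}+\delta/k)\le C\delta^2 .$$
Since $\mathbb Ex=y-G\,\mathbb Et$ and $y$ was arbitrary,
$$\big\|\mathbb ER_{W,\lambda}-\kappa(I+\kappa G)^{-1}\big\|\le C\delta.\tag{13}$$

*Step 5: Identifying $\kappa$.* We have the identity $\lambda\operatorname{tr}Q+\operatorname{tr}(GR_{W,\lambda})=k$. With (13) and $\operatorname{tr}G\le Ck$, it gives
$$\lambda\kappa+\tfrac1k\operatorname{tr}\big[\kappa G(I+\kappa G)^{-1}\big]=1+O(\delta).$$
As a function of $\kappa\ge0$, the left side has derivative at least $\lambda$. By (1), it equals $1$ at $\kappa=1$. Thus $|\kappa-1|\le C\delta$. The map $\kappa\mapsto\kappa(I+\kappa G)^{-1}$ is $1$-Lipschitz, so (13) proves the first assertion.

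*Step 6: The variance.* Let $F=y'^\top R_{W,\lambda}y$, and use primes for the quantities of Step 3 formed from $y'$. By (9) and (10),
$$
F-y'^\top R_{W_i,\lambda}y=\xi't_i+\eta'x_i=\frac{q\xi\xi'+(1+b)(\xi'\eta+\xi\eta')-\nu\eta\eta'}D .
$$
Put $\Lambda=1+\|Wy\|+\|Wy'\|$. Since $\operatorname{Var}\|Wy\|^2\le2/k$, we have $\mathbb E\Lambda^4\le C$. The quantities $|\xi|$, $\|z^{(i)}\|$, $\|x\|$ and their primed versions are at most $C\Lambda$.

Now use $\operatorname{Var}_i(q/D)\le C/\zeta$, the bound $\xi^2\le C\mathbb E_ix_i^2$, and (2). They give
$$\operatorname{Var}_iF\le\frac C\zeta\,\mathbb E_i\Big[\Lambda^2(x_i^2+x_i'^2)+\frac{G_{ii}\Lambda^4}k\Big].$$
Efron–Stein yields $\operatorname{Var}F\le C/\zeta$. ∎

### B.3 Proof of Corollary 3

If $\zeta\to\infty$, then $\delta\to0$. Apply Theorem 2 to the bounded vectors $\Phi a/\sqrt n$ and $y/\sqrt n$. This gives convergence in $L^2$ for sparse sign weights.

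Suppose instead that $\zeta$ is bounded along a subsequence. The proof of Theorem 1 and Lemma 6 then give instances with
$$\|\mathbb E\hat\beta_{W,\lambda}-\hat\beta_{I,1}\|\ge c\delta,\qquad\|\hat\beta_{W,\lambda}\|\le2,$$
where $\delta$ is bounded away from zero. Let $a$ be the unit vector in the direction of the bias. By boundedness, convergence in probability would force the means to converge, which is a contradiction. ∎

### B.4 Proof of Proposition 4

The first assertion follows from Lemmas 6 and 7.

For independent entries, the variables $X_i=\zeta\|w_i\|^2$ are independent binomials with mean $\zeta\ge1$ and variance at least $\zeta/2$. They satisfy $\mathbb E(X_1-X_2)^4\le C\zeta^2$ and $\mathbb E(X_1+X_2)^4\le C\zeta^4$. Two applications of Cauchy–Schwarz give
$$
\mathbb E\theta_{12}\ge\frac{\big(\mathbb E(X_1-X_2)^2\big)^2}{\mathbb E[(X_1-X_2)^2(X_1+X_2)^2]}\ge\frac{\zeta^2}{C\zeta^3}. \qquad ∎
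$$

### B.5 Technical lemmas

The first lemma turns fluctuations into bias. Its lower bound is nonnegative for each $W$, so different draws cannot cancel.

**Lemma 6** (Fluctuations force bias). Fix a scheme and $5\le m\le n$. Evaluate $\Delta_m$ and $\rho_m$ at $\lambda=\lambda(G_m,W)$. Then some signed permutation $G$ of $G_m$ satisfies
$$\operatorname{err}(G)\ge\tfrac1{200}\,\mathbb E_W[\Delta_m+\rho_m].$$
The bound is witnessed by a response for which $\|\hat\beta_{W,\lambda}\|\le2$ for every $W$.

*Proof.* Let $\Pi$ be a uniform signed permutation, independent of $W$. Then
$$G=\Pi G_m\Pi^\top=I_S+\tfrac14\chi\chi^\top .$$
Here $I_S$ is the coordinate projection onto a uniform $m$-subset $S$. The vector $\chi$ has independent signs $\pm\frac12$ on a uniform four-element subset $V\subset S$. Let $l$ be uniform in $S\setminus V$. The penalty does not depend on any of these choices.

Write $H=H^S$ and $h=\chi^\top H\chi\in[0,1]$. By Sherman–Morrison, the $S\times S$ block of $R_{W,\lambda}$ is
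$$H'=H-\frac{H\chi\chi^\top H}{4+h}.$$
The target $(G+I)^{-1}$ has quadratic forms $1/2$ at $e_l$ and $4/9$ at $\chi$. Direct calculation gives
$$
\Psi:=\Big(H'_{ll}-\frac12\Big)-\frac{81}{64}\Big(\chi^\top H'\chi-\frac49\Big)
=(H_{ll}-h)+\frac{(h-\frac12)^2-(H\chi)_l^2}{4+h}.
$$

Average with $W$ fixed. Given $S$, both $H_{ll}$ and $h$ have mean $\operatorname{tr}H/m$. Averaging over the signs gives $\mathbb E(H\chi)_l^2=\rho_m$ and
$$
\mathbb E\big(h-\tfrac12\big)^2=\mathbb E\Big(\frac14\sum_{i\in V}\big(H_{ii}-\tfrac12\big)\Big)^2+\frac32\rho_m\ge\frac{\Delta_m}{16}+\frac32\rho_m .
$$
The inequality uses the variance of a sample mean without replacement, whose factor here is $(m-4)/(4(m-1))\ge1/16$. Hence
$$
\mathbb E[\Psi\mid W]\ge\frac15\Big(\frac{\Delta_m}{16}+\frac32\rho_m\Big)-\frac{\rho_m}4\ge\frac{\Delta_m+\rho_m}{80}.
$$

Now average over $W$, and note that $80(1+81/64)<200$. For some $G$ and some $a\in\{e_l,\chi\}$, we obtain
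$$\big|\mathbb E_W\,a^\top\big(R_{W,\lambda}-(G+I)^{-1}\big)a\big|\ge\tfrac1{200}\mathbb E_W[\Delta_m+\rho_m].$$
The unit vector $a$ is supported on $S$, and $G\succeq I_S$. So the left side is at most the norm of the bias for $y=\sqrt n\,a$. For this response, $\|\hat\beta_{W,\lambda}\|\le\sqrt{5/4}\,\|H'\|\le2$. ∎

The next two lemmas are deterministic. By continuity, it suffices to prove them for $\lambda>0$.

**Lemma 7** (Fluctuations of arbitrary weights). For every $W$ and $\lambda\ge0$,
$$4000(\Delta_5+\rho_5)\ge\frac1{n(n-1)}\sum_{i\ne j}\theta_{ij}\ge\frac1k-\frac1n .$$

*Proof.* Let $|S|=5$ and $\gamma=\|H^S-I/2\|_F$. We have
$$W_S^\top W_S/\lambda-I=(2H^S-I)(I-H^S)^{-1}.$$
If $\gamma\le1/10$, this matrix has Frobenius norm at most $5\gamma\le1/2$. Then $\theta_{ij}\le200\gamma^2$ for distinct $i,j\in S$. If $\gamma>1/10$, the same bound holds because $\theta_{ij}\le2$. The first inequality follows from $\mathbb E\gamma^2=5\Delta_5+20\rho_5$.

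For the second, normalize the nonzero columns, replace the zero columns by arbitrary unit vectors, and apply the Welch bound. ∎

**Lemma 8** (Fluctuations of sparse weights). There is $c_0\in(0,1)$, depending only on $L$, with the following property. Let $W$ satisfy the two conditions in Assumption 1, let $\lambda\ge0$, and let $5\le m\le c_0k$. Then:

(a) $\Delta_m+(m-1)\rho_m\ge cm/k$.

(b) If $\zeta^2\le c_0k$, then $\Delta_m\ge cm/(k\zeta^2)$.

*Proof.* Set
$$\epsilon=\frac1{16L},\qquad L_1=324L^3,\qquad \epsilon_1=\frac{\epsilon^2}{2L_1}.$$
We take $c_0\le\epsilon_1$ sufficiently small. The constants $c,C$ below do not depend on $c_0$. We may assume $\Delta_m\le\epsilon/32$, since otherwise both claims hold.

*Step 1: Most columns have squared norm comparable to $\lambda$.* Let $S$ and $i\in S$ be uniform. Put $q=w_i^\top Q_{S\setminus i}w_i$, so that $H^S_{ii}=q/(1+q)$. By Markov's inequality, $q\in[1/3,3]$ except with probability $16\Delta_m\le\epsilon/2$.

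Let $P'$ project onto the span of the columns in $S\setminus i$. Then
$$\|w_i\|^2-\|P'w_i\|^2\le\lambda q\le\|w_i\|^2 .$$
Moreover,
$$\sum_j\|P'w_j\|^2\le\sqrt m\,\|WW^\top\|_F\le n\sqrt{Lc_0}.$$
Given $S\setminus i$, the index $i$ is uniform on at least $n/2$ values. For small $c_0$, it follows that $\|P'w_i\|^2\le1/(2L)$ except with probability $\epsilon/2$.

Thus at least $(1-\epsilon)n$ columns satisfy
$$\lambda/3\le\|w_i\|^2\le3\lambda+1/(2L).$$
One of these columns has $\|w_i\|^2\ge1/L$, so $\lambda\ge1/(6L)$. Discard those with more than $\zeta/\epsilon$ nonzeros. This leaves a set $J$ with $|J|\ge(1-2\epsilon)n$. Writing $\hat w_i=w_i/\|w_i\|$, we have
$$
\frac\lambda3\le\|w_i\|^2\le6\lambda\quad(i\in J),\qquad \sum_{i,j\in J}\langle\hat w_i,\hat w_j\rangle^2\le\frac{L_1n^2}k.\tag{14}
$$

*Step 2: Correlations concentrate on a sparse graph.* Call a row *light* if it has at most $\zeta n/(\epsilon_1k)$ nonzeros. At most $\epsilon_1k$ rows are not light. Let $P$ be the coordinate projection onto the light rows.

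Let $\mathcal E$ be the set of ordered pairs of distinct indices in $J$ whose columns share a light row. Each index has at most $C\zeta^2n/k$ neighbors in $\mathcal E$.

Fix any set $U$ of $m-2$ indices. Put $J'=J\setminus U$, $A=\lambda Q_U$, and $K_{ij}=\hat w_i^\top A\hat w_j$. We claim that
$$
\sum_{i,j\in J'}K_{ij}^2\le\frac{L_1n^2}k,\qquad \sum_{(i,j)\in\mathcal E\cap(J'\times J')}K_{ij}^2\ge\frac{cn^2}k.\tag{15}
$$
Let $\Sigma=\sum_{i\in J'}\hat w_i\hat w_i^\top$. By (14), $\|\Sigma\|_F^2\le L_1n^2/k$. The first sum in (15) equals $\|A^{1/2}\Sigma A^{1/2}\|_F^2$, and $0\preceq A\preceq I$. This proves the first bound. It also holds with $P$ in place of $A$.

For the second bound, let $P_0$ project onto the vectors that are supported on light rows and orthogonal to all columns in $U$. Then
$$P_0A^{1/2}=P_0,\qquad PP_0=P_0,\qquad \operatorname{rank}(I-P_0)\le2\epsilon_1k .$$
The rank bound gives
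$$\operatorname{tr}(P_0\Sigma)\ge|J'|-\sqrt{2\epsilon_1k}\,\|\Sigma\|_F\ge(1-4\epsilon)n .$$
Therefore
$$
\sum_{i,j\in J'}K_{ij}\,\hat w_i^\top P\hat w_j=\|A^{1/2}\Sigma P\|_F^2\ge\|P_0\Sigma P_0\|_F^2\ge(1-4\epsilon)^2\frac{n^2}k .
$$
The terms with $i=j$ contribute at most $n\le(1-1/L)n^2/k$. The remaining terms vanish outside $\mathcal E$ and sum to at least $n^2/(2Lk)$. Cauchy–Schwarz now proves the second bound in (15).

*Step 3: Proof of (a).* For distinct $i,j\in J'$, let $Z=W_{\{i,j\}}^\top Q_UW_{\{i,j\}}$. The corresponding block of $H^{U\cup\{i,j\}}$ is $Z(I+Z)^{-1}$. By (14),
$$\big|H_{ij}^{U\cup\{i,j\}}\big|=\frac{|Z_{12}|}{\det(I+Z)}\ge\frac{|K_{ij}|}{147}.$$
Averaging (15) over $U$ gives $\rho_m\ge c/k$, which proves (a).

*Step 4: Proof of (b).* Let $\varphi(q)=q/(1+q)$. For distinct $i,j\notin U$, define the influence of $j$ on $i$ by
$$
\mathcal I_{ij}(U)=\varphi(w_i^\top Q_Uw_i)-\varphi(w_i^\top Q_{U\cup j}w_i).
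$$
The two arguments of $\varphi$ differ by $(w_i^\top Q_Uw_j)^2/(1+w_j^\top Q_Uw_j)$. So (14) gives
$$cK_{ij}^2\le\mathcal I_{ij}(U)\le CK_{ij}^2\qquad(i\ne j\text{ in }J').\tag{16}$$

Draw distinct indices $i,j_1,l_1,\dots,j_{m-1},l_{m-1}$ uniformly. Use independent fair signs to select one index from each pair $(j_r,l_r)$. Together with $i$, the selected indices form a uniform $m$-subset $S$, in which $i$ is uniform.

Given all the indices, $H^S_{ii}-\frac12$ is a function of the signs. Let $F_r$ be its inner product with the $r$-th sign. Bessel's inequality and symmetry give
$$\Delta_m\ge(m-1)\,\mathbb EF_1^2 .$$
Write $j=j_1$ and $l=l_1$, and let $U$ be the set selected from the other pairs. With the sign $+1$ selecting $l$,
$$F_1=\tfrac12\,\mathbb E_{\rm signs}\big[\mathcal I_{ij}(U)-\mathcal I_{il}(U)\big].$$

Let $\mathcal A$ be the event that $(i,j)\in\mathcal E$ and $l\in J$. The degree bound in Step 2 gives $\mathbb P(\mathcal A)\le C\zeta^2/k$.

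Given $U$, the triple $(i,j,l)$ is uniform among distinct indices outside $U$. Given $U,i,j$, the probability that $l\in J$ is at least $1/2$. Given $U,i,l$, the probability that $(i,j)\in\mathcal E$ is at most $C\zeta^2/k$. Hence (15) and (16) yield
$$
\mathbb E[\mathcal I_{ij}(U)\mathbf 1_{\mathcal A}]\ge\frac ck,\qquad 
\mathbb E[\mathcal I_{il}(U)\mathbf 1_{\mathcal A}]\le\frac{C\zeta^2}{k^2}\le\frac{Cc_0}k .
$$
For small $c_0$, this gives $\mathbb E[F_1\mathbf 1_{\mathcal A}]\ge c/k$. By Cauchy–Schwarz,
$$
\Delta_m\ge(m-1)\frac{\big(\mathbb E[F_1\mathbf 1_{\mathcal A}]\big)^2}{\mathbb P(\mathcal A)}\ge\frac{cm}{k\zeta^2}. \qquad ∎
$$

## C Proofs in Section 4

### C.1 Proof of Theorem 5

By independence,
$$
\mathbb E\|\hat\beta_{1:M}-\hat\beta_{I,1}\|^2=\|\mathbb E\hat\beta_{W,\lambda}-\hat\beta_{I,1}\|^2+\frac1M\,\mathbb E\|\hat\beta_{W,\lambda}-\mathbb E\hat\beta_{W,\lambda}\|^2.\tag{17}
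$$

*Upper bound.* For sparse signs, Theorem 2 bounds the first term by $C\delta^2$. For the second, put $X=\Phi/\sqrt n$, $T=W^\top W$, and $r=y/\sqrt n-X\hat\beta_{I,\lambda}$. Then $\|r\|\le1$, and the normal equations give
$$\hat\beta_{W,\lambda}-\hat\beta_{I,\lambda}=(X^\top TX+\lambda I)^{-1}X^\top(T-I)r .$$
The diagonal of $T-I$ vanishes. The entries $T_{ij}$ with $i<j$ are centered and uncorrelated, with variance $1/k$. Hence $\mathbb E\|X^\top(T-I)r\|^2\le2\operatorname{tr}G/k$. The second term in (17) is therefore at most $Cd/(kM)$.

*Lower bound.* Theorem 1 and (17) give $\operatorname{MSE}_M\ge c\delta^2$. Equation (17) also gives $\operatorname{MSE}_M\ge\operatorname{MSE}_1/M$.

To bound $\operatorname{MSE}_1$, take $G=I_S$ and $y=\sqrt n\,e_i$, where $S$ is a uniform $m$-subset and $i$ is uniform in $S$. The penalty does not depend on $S$ or $i$. The squared error of one fit is $\|(H^S-I/2)e_i\|^2$, so
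$$\operatorname{MSE}_1\ge\mathbb E_W[\Delta_m+(m-1)\rho_m].$$
If $c_0d\ge5$, apply Lemma 8(a) with $m=\lfloor c_0d\rfloor$. Otherwise apply Lemma 7 with $m=5$. In both cases $\operatorname{MSE}_1\ge cd/k$. Combining the two lower bounds completes the proof. ∎

## References

[1] J.-H. Du and P. Patil. Implicit regularization paths of weighted neural representations. arXiv:2408.15784, 2024.

[2] P. Patil and J.-H. Du. Generalized equivalences between subsampling and ridge regularization. arXiv:2305.18496, 2023.

[3] D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk and R. J. Tibshirani. Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science*, 2024.

[4] P. Patil and D. LeJeune. Asymptotically free sketched ridge ensembles: Risks, cross-validation, and tuning. arXiv:2310.04357, 2023.

[5] M. Dereziński, Z. Liao, E. Dobriban and M. W. Mahoney. Sparse sketches with small inversion bias. *COLT*, 2021.

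[6] S. Garg, K. Tan and M. Dereziński. Distributed least squares in small space via sketching and bias reduction. *NeurIPS*, 2024.

[7] C. Niu, Z. Liao, Z. Ling and M. W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583, 2025.

[8] M. Dereziński, B. Bartan, M. Pilanci and M. W. Mahoney. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. *NeurIPS*, 2020.

[9] K. Rhee. Exact calibration and sharp risk geometry for volume-sampled ridge regression. arXiv:2610.07721, 2026.

[10] D. M. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. *Journal of the ACM*, 2014.

[11] J. Nelson and H. L. Nguyễn. Lower bounds for oblivious subspace embeddings. *ICALP*, 2014.

[12] H. Huang, M. Rudelson and K. Tikhomirov. Well-invertible column subsets of sparse matrices are rare. arXiv:2607.05384, 2026.

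[13] L. Beretta, S. Bombari, M. Glasgow, R. A. Meyer, K. Shin and D. P. Woodruff. Optimal injectivity of the SparseStack. arXiv:2611.12867, 2026.

[14] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 1974.

[15] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*, Theorem 3.1. Oxford University Press, 2013.

[16] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
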